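# Compact Limit Sets of Halpern's Iteration for Nonexpansive Multivalued Mappings and Split Null Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern's iteration for a multivalued mapping $S$ may select any point of $Sx_n$, and without the endpoint condition the resulting sequences need not converge. We study the set of all possible $n$th iterates when $S$ is nonexpansive, with bounded orbits, in a uniformly smooth Banach space. For slowly varying weights, these sets converge in the Pompeiu–Hausdorff metric whenever $S$ is asymptotically compact, and hence always in finite dimensions. Neither convex values nor continuous selections are required. In general, they converge to a compact set if and only if some compact invariant set satisfies a variational inequality in the mean, and the limit is the smallest such set. Our conditions on the weights are necessary for this theorem, already in the plane. We apply it to a split null point algorithm for compact-valued mappings with a nonexpansive relaxation. When the compact limit exists, it contains every solution nearest to the anchor.

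**Mathematics Subject Classification.** 47H04, 47H09, 47J25, 54B20.

**Keywords.** Halpern's iteration, nonexpansive multivalued mappings, endpoint condition, Pompeiu–Hausdorff convergence, split null point problems.

## 1. Introduction

In what follows, $E$ is a real Banach space, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces, and $I$ is the identity. For a multivalued mapping $T$ we write $F(T)=\{p:p\in Tp\}$, and we call $p$ an *endpoint* if $Tp=\{p\}$.

Let $M_1,M_2$ be maximal monotone operators on $\mathcal H_1,\mathcal H_2$, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The *split null point problem* of Byrne et al. [3] asks for a point of
$$\Omega=\{x\in M_1^{-1}0: Ax\in M_2^{-1}0\}.$$
To find a point of $\Theta=F(T)\cap\Omega$ for a demicontractive multivalued mapping $T$, Jailoka and Suantai [7] used the algorithm
$$\begin{cases}y_n=J^{M_1}_{\lambda_n}\big(x_n+\gamma A^*(J^{M_2}_{\lambda_n}-I)Ax_n\big),\\ x_{n+1}=\alpha_nu+(1-\alpha_n)\big((1-\tau)y_n+\tau z_n\big),\qquad z_n\in Ty_n,\end{cases}\tag{1.1}$$
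where $J_\lambda^M=(I+\lambda M)^{-1}$. They obtained strong convergence to $P_\Theta u$ for every choice of the points $z_n$. Their hypotheses include $\Theta\ne\emptyset$ and the *endpoint condition*, which says that all fixed points of $T$ are endpoints.

For constant $\lambda_n$, (1.1) is an instance of Halpern's iteration [5],
$$x_{n+1}\in\alpha_nu+(1-\alpha_n)Sx_n.\tag{1.2}$$
For single-valued nonexpansive $S$, the convergence theory is due to Browder [2] and Reich [14] for the implicit scheme, and to Halpern [5], Wittmann [18], Shioji and Takahashi [15] and Xu [19], among others, for the explicit one. Multivalued versions usually impose the endpoint condition; see, for example, Pietramala [13] and Jung [8].

If the selection is free, this condition cannot simply be deleted. For $Sx=\{x/3,(x+2)/3\}$, most sequences (1.2) diverge. However, the sets $X_n$ of all possible values of $x_n$, which satisfy
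$$X_{n+1}=\alpha_nu+(1-\alpha_n)S(X_n),\tag{1.3}$$
converge to the Cantor set. This suggests a question: *is Halpern's theorem true for nonexpansive multivalued mappings as a theorem about the sets $X_n$?*

For contractions, the answer follows from Banach's principle in the space of sets, as in Hutchinson [6]. For nonexpansive mappings, the single-valued theory cannot be transferred in this way. It needs smoothness (Example 5.3), which the Pompeiu–Hausdorff metric lacks. The closest earlier work concerns finite iterated function systems. Vince [17] asked when their attractors converge at the threshold of contractivity, and Leśniak et al. [11] proved convergence for families built from contractions and one periodic isometry. In such systems two trajectories can be driven by the same sequence of maps. A nonexpansive multivalued mapping may have no continuous selection at all (Example 2.2), and a trajectory can be made to follow only one other trajectory at a time.

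In Sect. 3, we answer the question affirmatively for every asymptotically compact nonexpansive mapping with closed bounded values and bounded orbits in a uniformly smooth space, under the weight conditions of Definition 2.3. Without asymptotic compactness, we give a necessary and sufficient condition for convergence to a compact set, and we identify the limit. The proof has two main devices. An orbit of midpoints takes the place of the missing selections, and an additional clock variable lets us compare iterations with unrelated weights. In Sect. 4, we return to (1.1), with constant $\lambda_n$ and a compact-valued $T$ having a nonexpansive relaxation. In Sect. 5, we show that the weight conditions are exact and that compactness and smoothness cannot be omitted.

## 2. Preliminaries

Let $C\subset E$ be nonempty, closed and convex. The families of nonempty closed bounded and nonempty compact subsets of $C$ are written $CB(C)$ and $K(C)$. For nonempty sets put
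$$e(X,Y)=\sup_{x\in X}d(x,Y),\qquad H(X,Y)=\max\{e(X,Y),e(Y,X)\}.$$
Convergence of bounded sets refers to $H$, and limits are taken to be closed. The space $(CB(C),H)$ is complete. For $S:C\to CB(C)$ we put $S(X)=\bigcup_{x\in X}Sx$. A nonempty set $B\subset C$ is *invariant* if $S(B)\subset B$, and is a *fixed set* if $\overline{S(B)}=B$.

**Definition 2.1.** A mapping $S:C\to CB(C)$

(i) is *nonexpansive* if $H(Sx,Sy)\le\|x-y\|$ for all $x,y\in C$;

(ii) has *bounded orbits* if it has a bounded invariant set;

(iii) is *asymptotically compact* if for every nonempty bounded $X\subset C$ there is a compact set $K$ with $e(S^n(X),K)\to0$.

If $S$ is nonexpansive, then $e(S(X),S(Y))\le e(X,Y)$. Hence a limit of sets $Y_j$ is invariant if $e(S(Y_j),Y_j)\to0$, and is a fixed set if $H(S(Y_j),Y_j)\to0$.

**Example 2.2.** On the Euclidean plane $\mathbb C$, let $S(re^{i\phi})=\{\pm re^{i\phi/2}\}$. Halving an angle of at most $\pi$ between two vectors does not increase their distance, so $S$ is nonexpansive. The set $\{0\}$ is invariant, $F(S)=[0,\infty)$, and $0$ is the only endpoint. There is no continuous selection on any circle centred at $0$.

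For the rest of this section and in Sect. 3, **$E$ is uniformly smooth, $u\in C$, and $S:C\to CB(C)$ is nonexpansive with bounded orbits.**

For $\alpha\in[0,1]$ put $W_\alpha X=\alpha u+(1-\alpha)S(X)$. We call $D\in CB(C)$ a *container* if $W_\alpha D\subset D$ for all $\alpha\in[0,1]$; in particular, $u\in D$. If $B_0$ is bounded and invariant and $\varrho\ge\sup_{b\in B_0}\|u-b\|$, then $\{x\in C:d(x,B_0)\le\varrho\}$ is a container. Thus every bounded subset of $C$ lies in a container.

A *string* is a finite sequence $a=(\alpha_1,\dots,\alpha_n)$ in $[0,1]$. We write
$$W_a=W_{\alpha_n}\cdots W_{\alpha_1},\qquad \pi(a)=\prod_{k}(1-\alpha_k),\qquad v(a)=\max_k\alpha_k+\sum_{k<n}|\alpha_{k+1}-\alpha_k|.$$
A sequence satisfying (1.2) is a *run*, and a run with zero weights is an *orbit*.

Let $X,Y$ be nonempty subsets of a container of diameter at most $R$, and let $a'=(\alpha'_1,\dots,\alpha'_n)$ be another string. Induction gives
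$$e(W_aX,W_{a'}Y)\le\pi(a)e(X,Y)+R\sum_k|\alpha_k-\alpha_k'|,\tag{2.1}$$
and the same inequality for $H$. For every invariant set $B$, it also gives
$$e(W_aX,B)\le e(X,B)+R\sum_k\alpha_k.\tag{2.2}$$
For $t\in(0,1)$, Banach's principle yields a unique $\Gamma_t\in CB(C)$ with
$$\Gamma_t=\overline{tu+(1-t)S(\Gamma_t)}.$$
This set lies in every container.

**Definition 2.3.** A sequence $\{\alpha_n\}\subset(0,1)$ is *admissible* if

(C1) $\alpha_n\to0$;

(C2) $\sum_n\alpha_n=\infty$;

(C3) for every $L>0$, the sums $\sum_{k=l}^{n-1}|\alpha_{k+1}-\alpha_k|$ tend to $0$ as $l\to\infty$, uniformly over those $n>l$ for which $\sum_{k=l}^n\alpha_k\le L$.

An *admissible iteration* is a sequence (1.3) with admissible weights and nonempty bounded $X_1\subset C$.

Condition (C3) follows from Wittmann's condition $\sum|\alpha_{n+1}-\alpha_n|<\infty$, and also from Xu's condition $\alpha_{n+1}/\alpha_n\to1$. It is a form of Lorentz's strong regularity [12].

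Given admissible weights, $\theta\in(0,1)$ and large $n$, let $l(n)$ be the largest $l<n$ with $\prod_{k=l}^{n-1}(1-\alpha_k)\le\theta$. Then $l(n)\to\infty$, and
$$a^n=(\alpha_{l(n)},\dots,\alpha_{n-1})\quad\text{satisfies}\quad \pi(a^n)\to\theta,\quad v(a^n)\to0.\tag{2.3}$$

**Lemma 2.4.** *If $K$ is compact and $e(Y_j,K)\to0$, then a subsequence of $\{Y_j\}$ converges to a compact set.*

*Proof.* The compact sets $K_j=\{x\in K:d(x,Y_j)\le e(Y_j,K)+1/j\}$ satisfy $H(K_j,Y_j)\to0$. The nonempty compact subsets of $K$ form a compact metric space. ∎

Let $J:E\to E^*$ be the normalized duality mapping, and define
$$G(m,z)=\langle u-z,J(m-z)\rangle.$$

**Lemma 2.5.** (i) *If $z=\alpha u+(1-\alpha)w$ with $0\le\alpha<1$, then*
$$\|m-z\|^2\le\|m-w\|^2-\frac{2\alpha}{1-\alpha}G(m,z).$$

(ii) *For $R,\varepsilon>0$ there is $\sigma>0$ with the following property. If $\|u-m\|\le R$, $0\le r\le R$ and*
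$$\|x-m\|\le r+\sigma,\qquad\|m-z\|\le r+\sigma,\qquad\|x-z\|\ge2r-\sigma,$$
*then $|G(m,x)+G(m,z)-2r^2|\le\varepsilon$.*

*Proof.* Part (i) is the subgradient inequality for $\|\cdot\|^2$ at $m-z$, since $z-w=\frac{\alpha}{1-\alpha}(u-z)$.

For (ii), put $p=x-m$ and $q=m-z$. Then
$$G(m,x)+G(m,z)=\langle u-m,Jq-Jp\rangle+\|p\|^2+\|q\|^2.$$
Arguing by contradiction, it suffices to show that $Jp_j-Jq_j\to0$ whenever $\|p_j\|\to r$, $\|q_j\|\to r$ and $\|p_j+q_j\|\to2r$. This is clear for $r=0$. Otherwise, let $\varphi_j$ be a unit functional norming $p_j+q_j$. Then $\varphi_j(p_j)\to r$, so $\big\|\varphi_j+Jp_j/\|p_j\|\big\|\to2$. Since $E^*$ is uniformly convex, $Jp_j-r\varphi_j\to0$. The same holds for $q_j$. ∎

We now introduce the variational inequality that determines the limit.

**Definition 2.6.** Let $B$ be closed and invariant. Two orbits $(m_k)_{k=1}^N$ and $(b_k)_{k=1}^N\subset B$ form a *$\delta$-normal pair* if there are $r\ge0$ and $x_1,\dots,x_N\in E$ such that
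$$\|m_k-b_k\|\le r,\qquad\|x_k-m_k\|\le r,\qquad d(x_k,B)\ge2r-\delta\qquad(1\le k\le N).\tag{2.4}$$
We call $B$ a *barrier* if, for every container $D$ and every $\varepsilon>0$, there are $N\in\mathbb N$ and $\delta>0$ such that
$$\frac1N\sum_{k=1}^N\langle u-b_k,J(m_k-b_k)\rangle\le\varepsilon\tag{2.5}$$
for all $\delta$-normal pairs of orbits of length $N$ in $D$.

Condition (2.4) says that $m_k-b_k$ is almost an outer normal to $B$ at $b_k$. Thus (2.5) is an averaged form of the proximal normal criterion for invariance under a differential inclusion [4]. For $B=\{p\}$ and a constant orbit $m_k=q\in F(S)$, it gives the familiar inequality $\langle u-p,J(q-p)\rangle\le0$.

## 3. Main Results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a uniformly smooth Banach space, let $u\in C$, and let $S:C\to CB(C)$ be nonexpansive with bounded orbits. The following are equivalent:*

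(i) *there is a compact barrier;*

(ii) *$\liminf_{t\to0}e(\Gamma_t,K)=0$ for some compact set $K$;*

(iii) *$e(X_n,K)\to0$ for some admissible iteration and some compact set $K$;*

(iv) *there is a compact set $\Gamma$ such that $H(\Gamma_t,\Gamma)\to0$ as $t\to0$, and $H(X_n,\Gamma)\to0$ for every admissible iteration.*

*In this case $\Gamma$ is a fixed set of $S$, and it is the smallest barrier. The conditions hold whenever $S$ is asymptotically compact.*

The proof uses three lemmas. The first shows that barriers attract.

**Lemma 3.2.** *Let $B$ be a barrier, $D$ a container and $\varepsilon>0$. There is $\eta>0$ such that*
$$e(W_aX,B)\le\pi(a)e(X,B)+2\varepsilon$$
*for all nonempty $X\subset D$ and all strings $a$ with $v(a)\le\eta$.*

*Proof.* Choose a container $D'$ that includes all points of $C$ within distance $e(D,B)+1$ of $D$. Put $R=1+\operatorname{diam}D'$, so that $e(D,B)\le R$. Take $N,\delta$ from Definition 2.6 for $D'$ and the tolerance $\varepsilon^2/16$. Put $f(x)=\max\{d(x,B)-\varepsilon,0\}$.

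We claim that, for all sufficiently small $\alpha$, every run $x_0,\dots,x_N$ in $D$ with constant weight $\alpha$ satisfies
$$f(x_N)\le(1-N\alpha)f(x_0).\tag{3.1}$$
The bounds on $\alpha$ and the constants in $O(\cdot)$ below do not depend on the run.

Write $d(x_0,B)=2\rho$. If $\rho\le\varepsilon/4$, then $f(x_N)=0$ for small $\alpha$, by (2.2). The claim is also immediate if $d(x_N,B)\le(1-N\alpha)2\rho$, which includes the case $\alpha=0$. In the remaining case, (2.2) gives
$$\rho>\varepsilon/4,\qquad d(x_k,B)\ge2\rho-2NR\alpha\quad(0\le k\le N).\tag{3.2}$$

Choose $b_0\in B$ with $\|x_0-b_0\|\le2\rho+\alpha^2$, and let $m_0=(x_0+b_0)/2$. Write $x_k=\alpha u+(1-\alpha)y_k$ with $y_k\in Sx_{k-1}$. By nonexpansiveness, we can successively choose $m_k\in Sm_{k-1}$ and then $b_k\in Sb_{k-1}$ so that
$$\|y_k-m_k\|\le\|x_{k-1}-m_{k-1}\|+\alpha^2,\qquad \|m_k-b_k\|\le\|m_{k-1}-b_{k-1}\|+\alpha^2.$$
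Both orbits lie in $D'$, every $b_k$ lies in $B$, and
$$\|m_k-b_k\|\le\rho+O(\alpha^2),\qquad\|x_k-m_k\|\le\rho+O(\alpha).\tag{3.3}$$
For small $\alpha$, (3.2) and (3.3) show that the orbits form a $\delta$-normal pair. By Lemma 2.5(ii), they also give
$$G(m_k,x_k)\ge2\rho^2-G(m_k,b_k)-\varepsilon^2/16.$$
Hence $\sum_{k=1}^NG(m_k,x_k)\ge N(2\rho^2-\varepsilon^2/8)>0$. Summing the inequalities of Lemma 2.5(i), we obtain
$$\|x_N-m_N\|^2\le\rho^2-2N\alpha(2\rho^2-\varepsilon^2/8)+O(\alpha^2).$$
Since $s\le(s^2+\rho^2)/(2\rho)$ for all $s$, and $\rho>\varepsilon/4$, it follows that
$$\|x_N-m_N\|\le\rho-2N\alpha\rho+N\alpha\varepsilon/2+O(\alpha^2).$$
Adding the first estimate in (3.3) gives $d(x_N,B)\le(1-N\alpha)2\rho+N\alpha\varepsilon$ for small $\alpha$. This proves (3.1).

Now let $v(a)\le\eta$, with $\eta$ small, and put $\hat f(Y)=\sup_Yf$ for $Y\subset D$. Cut $a$ into blocks of length $N$ and a shorter remainder. Let $c$ be a full block, $\bar\alpha$ its mean, and $v_c$ the sum of the absolute differences of its consecutive entries. By (2.1), $H(W_cY,W_{\bar\alpha}^NY)\le RNv_c$. Since $1-N\bar\alpha\le\pi(c)$, (3.1) yields
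$$\hat f(W_cY)\le\pi(c)\hat f(Y)+RNv_c.$$
For the remainder $c$, we use (2.2), $\hat f\le R$ and $1-\pi(c)\le N\eta$ to get $\hat f(W_cY)\le\pi(c)\hat f(Y)+2RN\eta$. Altogether,
$$\hat f(W_aX)\le\pi(a)\hat f(X)+3RN\eta.$$
It remains to require $3RN\eta\le\varepsilon$. ∎

The second lemma is a converse: approximate invariance under suitable strings of small weights forces (2.5).

**Lemma 3.3.** *Let $B$ be closed and invariant. Suppose that for every $\delta\in(0,1)$ there is a finite collection of strings, each with entries at most $\delta$ and sum at least $1$, with the following property. The set $B$ is a union of invariant sets $Y$, and for each $Y$ some string $(\beta_k)$ of the collection satisfies*
$$e(W_{\beta_k}\cdots W_{\beta_1}Y,B)\le\delta\quad\text{for all }k.\tag{3.4}$$
*Then $B$ is a barrier.*

*Proof.* Fix a container $D$ and $\varepsilon>0$, and put $R=1+\operatorname{diam}D$. Take $\sigma$ from Lemma 2.5(ii) for $R$ and $\varepsilon/8$. Choose $\eta,\delta>0$ with
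$$\eta\le\min\Big\{\frac12,\frac{\sigma}{4R}\Big\},\qquad\delta\le\min\Big\{\eta,\frac\sigma2,\frac{\varepsilon\eta}{12R}\Big\}.$$
Let $n_*$ be the greatest length in the collection associated with $\delta$. Choose $N>n_*$ with $n_*R^2\le N\varepsilon/2$.

Consider a $\delta$-normal pair of length $N$ in $D$, with $r$ and $x_k$ as in (2.4). Then $r\le\|m_1-b_1\|+\delta\le R$. Put $g_k=G(m_k,b_k)$, so that $|g_k|\le R^2$. The orbit $(b_k)$ lies in one of the sets $Y$. Truncate the corresponding string at the first index $n$ with $\beta_1+\dots+\beta_n\ge\eta$. This sum is at most $2\eta$.

Fix $i$ with $1\le i\le N-n$. Starting from $z_0=b_i$, choose $w_k\in Sz_{k-1}$ and define $z_k$, for $1\le k\le n$, so that
$$\|m_{i+k}-w_k\|\le\|m_{i+k-1}-z_{k-1}\|+\delta/n,\qquad z_k=\beta_ku+(1-\beta_k)w_k.$$
These points lie in $D$, and $d(z_k,B)\le\delta$ by (3.4). Therefore
$$\|m_{i+k}-z_k\|\le r+\delta+2R\eta\le r+\sigma,\qquad\|x_{i+k}-z_k\|\ge2r-2\delta\ge2r-\sigma.\tag{3.5}$$
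Apply Lemma 2.5(ii) to $(x_{i+k},m_{i+k},z_k)$ and to $(x_{i+k},m_{i+k},b_{i+k})$. Subtraction gives $G(m_{i+k},z_k)\ge g_{i+k}-\varepsilon/4$. With $\beta_k'=\beta_k/(1-\beta_k)$, Lemma 2.5(i) now yields
$$\|m_{i+k}-z_k\|^2\le\|m_{i+k-1}-z_{k-1}\|^2+2R\delta/n-2\beta'_k(g_{i+k}-\varepsilon/4).$$

Initially, $\|m_i-z_0\|^2\le r^2$. By (2.4) and (3.5), $\|m_{i+n}-z_n\|\ge r-2\delta$, so $\|m_{i+n}-z_n\|^2\ge r^2-4R\delta$. Sum over $k$ and divide by $2\sum_k\beta_k'\ge2\eta$. With $\omega_k=\beta'_k/\sum_l\beta'_l$, we get
$$\sum_{k=1}^n\omega_kg_{i+k}\le\frac\varepsilon4+\frac{3R\delta}\eta\le\frac\varepsilon2.$$
The weights $\omega_k$ do not depend on $i$. For each $k$, the sum $\sum_{i=1}^{N-n}g_{i+k}$ omits exactly $n$ of the terms $g_1,\dots,g_N$. Summing over $i$ therefore gives
$$\sum_{k=1}^Ng_k\le N\varepsilon/2+nR^2\le N\varepsilon.\qquad∎$$

Lemma 3.3 does not apply directly to a cluster point of $\{X_n\}$, because the sets $X_n$ might keep drifting. We apply it instead to their graph over a clock variable.

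**Lemma 3.4.** *Let $X$ be a compact fixed set and $\theta\in(0,1)$. Let $a^j$ be strings of lengths $n_j$ with $v(a^j)\to0$ and $\pi(a^j)\to\theta$. For $0\le k\le n_j$, let $Y_k^j$ be the image of $X$ under the first $k$ steps of $W_{a^j}$. Suppose that $\max_ke(Y^j_k,K)\to0$ for a compact set $K$, and that $W_{a^j}X\to Y$. Then $Y$ is a fixed set, and*
$$e(W_{c^j}X,Y)\to0$$
*for all strings $c^j$ with $v(c^j)\to0$ and $\pi(c^j)\to\theta$.*

*Proof.* Let $D\supset X$ be a container of diameter at most $R$.

*Step 1: the sets $Y^j_k$ are almost fixed.* Since $X$ is fixed, (2.1) and induction give $H(Y^j_k,Y^j_{k-1})\le Rv(a^j)$. Hence $H(S(Y_k^j),Y_k^j)\le2Rv(a^j)$. By Lemma 2.4, every sequence of sets $Y^j_{k_j}$ with $j\to\infty$ has a subsequence converging to a fixed set. In particular, $Y$ is fixed.

For a bounded fixed set $P$ and any nonempty bounded $Q\subset C$, we have $H(S^l(Q),Q)\le2H(Q,P)$. Consequently,
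$$\kappa_j:=\max_k\ \sup_{l\ge0}H(S^l(Y_k^j),Y^j_k)\to0.$$
Let $s_k^j$ be the product of the first $k$ factors of $\pi(a^j)$. Compare the remaining entries of $a^j$ with zeros in (2.1), and use $\alpha\le-\log(1-\alpha)$. This gives
$$H(Y^j_k,Y^j_{n_j})\le\kappa_j+R\log\big(s_k^j/\pi(a^j)\big).\tag{3.6}$$

*Step 2: a barrier with a clock.* The space $E\oplus_2\mathbb R$ is uniformly smooth. On $C\times[0,1]$, consider the nonexpansive mapping $\tilde S(x,s)=Sx\times\{s\}$ with anchor $(u,0)$. The set $D\times[0,1]$ is a container, and
$$\tilde W_a(Q\times\{s\})=W_aQ\times\{\pi(a)s\}.$$
After passing to a subsequence of $\{a^j\}$, Lemma 2.4 lets us assume that
$$Z_j:=\bigcup_{k=0}^{n_j}Y_k^j\times\{s^j_k\}\to Z.$$
The set $Z$ is $\tilde S$-invariant and contains $X\times\{1\}$. By (3.6),
$$d(z,Y)\le R\log(s/\theta)\quad\text{for all }(z,s)\in Z.\tag{3.7}$$

We claim that $\tilde B=Z\cup(D\times[0,\theta])$ satisfies the hypothesis of Lemma 3.3. Given $\delta$, fix $j$ such that
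$$v(a^j)\le\delta,\qquad|\pi(a^j)-\theta|+2H(Z_j,Z)+\kappa_j\le\delta.$$
Our strings are the tails of $a^j$, including the empty tail, each followed by $\lceil1/\delta\rceil$ entries equal to $\delta$. The invariant set $D\times[0,\theta]$ satisfies (3.4) for any string.

The set $Z$ is the union of the invariant sets $O_p=\bigcup_{l\ge0}\tilde S^l(\{p\})$, $p\in Z$. Given $p$, choose $k$ with $d(p,Y^j_k\times\{s_k^j\})\le H(Z_j,Z)$. Then
$$e(O_p,Y_k^j\times\{s_k^j\})\le H(Z_j,Z)+\kappa_j.$$
Use the tail that starts after position $k$. By (2.1), the successive images of $O_p$ stay within $H(Z_j,Z)+\kappa_j$ of $Z_j$, and hence within $\delta$ of $Z$. Once the tail is exhausted, they lie in $D\times[0,\theta+\delta]$ and remain there. This proves the claim, so $\tilde B$ is a barrier.

*Step 3: comparison.* Fix $\theta'\in(\theta,1)$. Split $c^j$ into an initial string $\bar c^j$ with $\pi(\bar c^j)\to\theta'$ and a remainder. The sum of the remainder is at most $\log(\theta'/\theta)+o(1)$. Lemma 3.2, applied to $X\times\{1\}\subset\tilde B$, gives
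$$e\big(W_{\bar c^j}X\times\{\pi(\bar c^j)\},\tilde B\big)\to0.$$
Since $\theta'>\theta$, we may replace $\tilde B$ by $Z$ here. By (3.7), $\limsup_je(W_{\bar c^j}X,Y)\le R\log(\theta'/\theta)$. Applying (2.2) to the remainder, we obtain
$$\limsup_je(W_{c^j}X,Y)\le2R\log(\theta'/\theta).$$
Let $\theta'\downarrow\theta$. ∎

*Proof of Theorem 3.1.* Call a closed set $B$ *attracting* if $e(\Gamma_t,B)\to0$ as $t\to0$, and $e(X_n,B)\to0$ for every admissible iteration. It suffices that for every container $D$ there be a constant $R$ such that
$$\limsup_je(W_{c^j}D,B)\le R\theta\quad\text{whenever }v(c^j)\to0,\ \pi(c^j)\to\theta\in(0,1).\tag{3.8}$$
Indeed, apply (3.8) to the strings (2.3) for $X_n$, and to constant strings for $\Gamma_t\subset\overline{W_t^nD}$. Then let $\theta\to0$. We establish three facts.

(a) *Every barrier is attracting.* This follows from Lemma 3.2 and (3.8).

(b) *Every cluster point $B$ of $\Gamma_t$ as $t\to0$ is a fixed set and a barrier.* It is fixed because $H(S(\Gamma_t),\Gamma_t)=O(t)$. Moreover,
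$$H(W_t^kB,B)\le2H(B,\Gamma_t)\quad\text{for all }k.\tag{3.9}$$
Thus Lemma 3.3 applies with $Y=B$ and one constant string.

(c) *If an admissible iteration satisfies $e(X_n,K)\to0$ with $K$ compact, then each of its cluster points is attracting.* Let $D\supset X_1$ be any container, with diameter at most $R$. By (2.1),
$$H(X_{n+1},X_n)\le(1-\alpha_n)H(X_n,X_{n-1})+R|\alpha_n-\alpha_{n-1}|.$$
Iterating over the strings (2.3) gives $\limsup_nH(X_{n+1},X_n)\le R\theta$ for every $\theta\in(0,1)$. Hence $H(S(X_n),X_n)\to0$, and all cluster points are fixed sets.

Let $X_{n_j}\to Y$, and fix $\theta$. By Lemma 2.4, we may assume that $X_{l(n_j)}$ converges to a compact fixed set $X$. Replacing $X_{l(n_j)}$ by $X$ changes all later sets by at most $H(X_{l(n_j)},X)\to0$. Lemma 3.4 therefore applies to $X$ and the strings (2.3) with $n=n_j$. For $c^j$ as in (3.8), it gives
$$e(W_{c^j}D,Y)\le\pi(c^j)R+e(W_{c^j}X,Y)\to R\theta.$$
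This proves (c).

By (a)–(c) and Lemma 2.4, each of (i), (ii) and (iii) provides a compact attracting set. Suppose that such a set exists. By Lemma 2.4, every sequence $\Gamma_{t_j}$ with $t_j\to0$, and every subsequence of any admissible iteration, has a compact cluster point. By (a)–(c), all these cluster points are attracting. But an attracting set contains every such cluster point. Hence they all coincide, which proves (iv).

Conversely, (iv) implies (ii) and (iii), and it implies (i) by (b). By (b) the set $\Gamma$ is a fixed set and a barrier, and by (a) it lies in every barrier.

Finally, let $S$ be asymptotically compact. Take a container $D$ of diameter at most $R$ and a compact $K$ with $e(S^n(D),K)\to0$. By (2.1),
$$e(\Gamma_t,K)\le nRt+e(S^n(D),K)\quad\text{for all }n.$$
Thus (ii) holds. ∎

**Corollary 3.5.** *Let $C$ be a nonempty closed convex subset of a uniformly smooth space $E$, let $u\in C$, and let $S:C\to CB(C)$ be nonexpansive with bounded orbits. Suppose that $S$ maps bounded sets to relatively compact sets, as it does if $C$ is compact or $\dim E<\infty$. Then all admissible iterations converge to one compact set $\Gamma$. For any admissible weights and any $x_1\in C$, all runs approach $\Gamma$ uniformly, and some run has exactly $\Gamma$ as its set of cluster points.*

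*Proof.* For a container $D$, all sets $S^n(D)$ with $n\ge1$ lie in the compact set $\overline{S(D)}$. So Theorem 3.1 applies, and only the last assertion needs proof. Tails of admissible sequences are admissible. Hence every finite run can be continued to a point arbitrarily close to any prescribed point of $\Gamma$. Visit each point of a countable dense subset of $\Gamma$ infinitely often, with errors tending to zero. ∎

The approach to $\Gamma$ also has a limiting description that does not depend on the weights.

**Corollary 3.6.** *In the setting of Theorem 3.1, let $S$ be asymptotically compact. For every compact fixed set $X$ and $\theta\in(0,1)$ there is a compact fixed set $\Phi_\theta X$ such that $W_{a^j}X\to\Phi_\theta X$ whenever $v(a^j)\to0$ and $\pi(a^j)\to\theta$. Moreover,*
$$\Phi_\theta\Phi_{\theta'}=\Phi_{\theta\theta'},\qquad H(\Phi_\theta X,\Phi_\theta X')\le\theta H(X,X'),\qquad\Phi_\theta\Gamma=\Gamma.$$

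*Proof.* Let $D\supset X$ be a container of diameter at most $R$. In the notation of Lemma 3.4, (2.1) gives $e(Y_k^j,S^l(D))\le lRv(a^j)$ for all $k,l$; for $k<l$ we use $X\subset\overline{S^l(D)}$. Thus the compactness hypothesis of that lemma holds. Cluster points of $W_{a^j}X$ exist by Lemma 2.4. By Lemma 3.4 any two of them, even for different sequences of strings, contain each other. The displayed properties follow from (2.1) and (3.9), using constant strings. ∎

## 4. Application to Split Problems

Let $C\subset\mathcal H_1$ be nonempty, closed and convex, with $\operatorname{dom}M_1\subset C$. Let $A\ne0$, $\lambda>0$ and $0<\gamma<2/\|A\|^2$. Put
$$U=J_\lambda^{M_1}\big(I+\gamma A^*(J^{M_2}_\lambda-I)A\big).$$
The operator $A^*(I-J_\lambda^{M_2})A$ is $\|A\|^{-2}$-cocoercive, so $U$ is a composition of averaged mappings. If $\Omega\neq\emptyset$, then $F(U)=\Omega$, and there is $c_0>0$ such that
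$$\|Ux-p\|^2\le\|x-p\|^2-c_0\|x-Ux\|^2\qquad(x\in\mathcal H_1,\ p\in\Omega);\tag{4.1}$$
see [1, 3].

For $T:C\to K(C)$ write $T_\mu=(1-\mu)I+\mu T$. We assume that $T_\mu$ is nonexpansive for some $\mu\in(0,1]$. This covers compact-valued nonexpansive mappings and single-valued strict pseudocontractions. With $\mu=1/3$, it also covers the demicontractive mapping of [7, Examples 2.2 and 5.1]. It does not cover all demicontractive mappings.

**Theorem 4.1.** *Under these assumptions, let $0<\tau<\mu$, $\lambda_n\equiv\lambda$ and $u,x_1\in C$, and let $\{\alpha_n\}$ be admissible. Let $X_n$ be the set of all possible values of $x_n$ in (1.1).*

(i) *Suppose that $T(C)$ or $\operatorname{dom}M_1$ is bounded. Suppose also that $J^{M_1}_\lambda$ maps bounded sets to relatively compact sets, as it does if $\dim\mathcal H_1<\infty$. Then $X_n$ converges to a compact set independent of $x_1$ and $\{\alpha_n\}$, even if $\Theta=\emptyset$.*

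(ii) *Whenever $X_n$ converges to a compact set $\Gamma$, every point of $\Theta$ nearest to $u$ belongs to $\Gamma$.*

(iii) *Let $\Theta\neq\emptyset$; the hypotheses of* (i) *are not needed. Then $X_n$ converges to a singleton $\{p\}$ if and only if $p$ is a point of $\Theta$ nearest to $u$ and $Tp=\{p\}$.*

*Proof.* Put $\kappa=\tau/\mu\in(0,1)$. Since $T_\tau=(1-\kappa)I+\kappa T_\mu$, the mapping $S=T_\tau U$ is nonexpansive, and (1.1) is (1.2).

(i) If $\operatorname{dom}M_1$ is bounded, so is $S(C)$. If $T(C)$ is bounded, then $\|w\|\le(1-\tau)\|x\|+\text{const}$ for $w\in Sx$. In both cases $S$ has bounded orbits. The mapping $T_\tau$ is compact-valued and $H$-continuous, so it maps compact sets to compact sets. Hence Corollary 3.5 applies.

For the remaining parts we may assume $\Theta\ne\emptyset$, and we need two observations. First, let $p\in\Theta$, $y=Ux$ and $z\in T_\mu y$ with $\|z-p\|\le\|y-p\|$. Such a point $z$ always exists. By (4.1), the point $w=(1-\kappa)y+\kappa z\in Sx$ satisfies
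$$\|w-p\|^2\le\|x-p\|^2-c_0\|x-y\|^2-\kappa(1-\kappa)\|y-z\|^2.\tag{4.2}$$

Second, we use the demiclosedness principle [10]: if $V$ is a compact-valued nonexpansive mapping on a closed convex subset of a Hilbert space, $x_j\rightharpoonup q$ and $d(x_j,Vx_j)\to0$, then $q\in Vq$. Applied to $U$ and $T_\mu$, it gives
$$x_j\rightharpoonup q,\quad x_j-Ux_j\to0,\quad d(Ux_j,T_\mu Ux_j)\to0\quad\Longrightarrow\quad q\in\Theta.\tag{4.3}$$
In particular, $\Theta$ has a point nearest to $u$.

(ii) Since $H(X_{n+1},S(X_n))\to0$, the set $\Gamma$ is fixed. So $S$ has bounded orbits, and $\Gamma_t\to\Gamma$ by Theorem 3.1. Let $p\in\Theta$ be nearest to $u$. Choose $x_t\in\Gamma_t$ with $\|x_t-p\|^2\le d(p,\Gamma_t)^2+t^2$, and take $y_t,z_t,w_t$ as in (4.2). Since $tu+(1-t)w_t\in\Gamma_t$,
$$\|x_t-p\|^2\le\|w_t-p\|^2+2t\langle u-w_t,w_t-p\rangle+O(t^2).$$
Together with (4.2), this gives $x_t-y_t\to0$, $y_t-z_t\to0$ and $\liminf_{t\to0}\langle u-w_t,w_t-p\rangle\ge0$. Along a sequence $t\to0$, both $x_t$ and $w_t$ converge to some $q\in\Gamma$. By (4.3), $q\in\Theta$. Moreover $\langle u-q,q-p\rangle\ge0$, so
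$$\|u-p\|^2\ge\|u-q\|^2+\|q-p\|^2.$$
As $p$ is nearest to $u$, we get $p=q\in\Gamma$.

(iii) If $X_n\to\{p\}$, then $p$ is the nearest point of $\Theta$ by (ii). Also $Sp=\{p\}$ and $Up=p$, so $Tp=\{p\}$.

Conversely, let $p\in\Theta$ be nearest to $u$, with $Tp=\{p\}$. Then $\{p\}$ is invariant, and (4.2) holds for every $w\in Sx$. Let $q\in\Theta$ and $y\in[p,q]\subset\Omega$. Some $z\in T_\mu y$ satisfies $\|z-q\|\le\|y-q\|$. It also satisfies $\|z-p\|\le\|y-p\|$, so $z=y$. Thus $[p,q]\subset\Theta$, and the minimality of $\|u-p\|$ gives
$$\langle u-p,q-p\rangle\le0\quad\text{for all }q\in\Theta.\tag{4.4}$$

Fix a container $D$ of diameter at most $R$, and let $\varepsilon>0$. By (4.2)–(4.4) and weak compactness, there is $\eta>0$ such that, for $x\in D$ and $w\in Sx$,
$$\langle u-p,x-p\rangle>\varepsilon/2\quad\Longrightarrow\quad\|w-p\|^2\le\|x-p\|^2-\eta.$$
Enlarging $D$ beforehand, we may assume $p\in D$. The distance to $p$ never increases along an orbit. Hence an orbit in $D$ has at most $1+R^2/\eta$ terms satisfying the inequality on the left, and (2.5) holds for large $N$. So $\{p\}$ is a barrier, and Theorem 3.1 gives $X_n\to\{p\}$. ∎

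The reductions in [7, Sect. 4] carry Theorem 4.1 over to the split feasibility, split equilibrium and split minimization problems.

## 5. Examples Concerning the Hypotheses

We first show that Definition 2.3 describes exactly the weights for which Corollary 3.5 holds. For necessary conditions in the single-valued case, see [5, 16].

**Proposition 5.1.** *Let $\{\alpha_n\}\subset(0,1)$. Suppose that (1.3) converges to $\Gamma=\lim_{t\to0}\Gamma_t$ for every anchor, every initial point, and every nonexpansive mapping of the Euclidean plane with bounded orbits and at most two values at each point. Then $\{\alpha_n\}$ is admissible.*

*Proof.* As in [5], a constant mapping gives (C1) and the identity gives (C2). For $i,j,h\in\{0,1\}$, define
$$f_h(\xi,\zeta)=(5j+20h,\ \zeta+h-2j+i)\quad\text{on}\quad Q_{ij}=\{|\xi-5i-20j|\le\tfrac12,\ |\zeta|\le2\}.$$
Each $f_h$ is nonexpansive on each box. For two different boxes with the same $j$, we have $|\Delta\xi|\ge4$, while the squared distance of the images is at most $|\Delta\zeta|^2+9$. For different $j$, we have $|\Delta\xi|\ge14$, while that squared distance is at most $|\Delta\zeta|^2+58$. Thus $f_h$ is nonexpansive on the union of the boxes. By Kirszbraun's theorem [9], it has a nonexpansive extension to $\mathbb R^2$.

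Let $Sx=\{f_0x,f_1x\}$ and $u=0$. The four-point set $P=\{(5i+20j,j-i):i,j\in\{0,1\}\}$ is invariant.

Choose $n_0$ with $\alpha_n\le1/50$ for $n\ge n_0$. Start at $x_{n_0}=0$ and use $f_{h_n}$ at step $n$, with the convention $h_{n_0-1}=h_{n_0-2}=0$. By induction, the run stays in the boxes, and
$$x_{n+1}=\big((1-\alpha_n)(5h_{n-1}+20h_n),\ h_n-h_{n-1}+p_{n+1}\big),$$
where $p_{n_0}=0$ and $p_{n+1}=(1-\alpha_n)p_n-\alpha_n(h_n-h_{n-1})\in[-1,1]$. Hence
$$|p_{n+1}|\le d(x_{n+1},P)\le|p_{n+1}|+25\alpha_n.$$
With $w_{n,k}=\alpha_k\prod_{i=k+1}^n(1-\alpha_i)$, summation by parts gives
$$p_{n+1}=\sum_{k=n_0}^{n-1}(w_{n,k+1}-w_{n,k})h_k-\alpha_nh_n.\tag{5.1}$$

For a constant weight $t\le1/50$, (5.1) gives $|p_{n+1}|\le t$. Thus $e(\Gamma_t,P)\le26t$, and $\Gamma\subset P$.

For the given weights, (2.1) and (C2) show that restarting at time $n_0$ does not change the limit. So $p_{n+1}\to0$ uniformly over all choices of the $h_k$. Selecting first the positive and then the negative coefficients in (5.1), we obtain
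$$V_n:=\sum_{k=n_0}^{n-1}|w_{n,k+1}-w_{n,k}|\to0.$$
Finally,
$$w_{n,k+1}-w_{n,k}=(\alpha_{k+1}-\alpha_k+\alpha_k\alpha_{k+1})\prod_{i=k+2}^n(1-\alpha_i).$$
If $l\ge n_0$ and $\sum_{k=l}^n\alpha_k\le L$, these products are at least $e^{-2L}$ for $k\ge l$. Therefore
$$\sum_{k=l}^{n-1}|\alpha_{k+1}-\alpha_k|\le e^{2L}V_n+L\sup_{k\ge l}\alpha_k,$$
which proves (C3). ∎

**Example 5.2** (Compactness). Let $C$ be the closed unit ball of $\ell^2$, with basis $e_0,e_1,\dots$. For $x=\sum\xi_ke_k$, define
$$Sx=\Big\{e_1,\ \ \sum_{k\ge1}\xi_ke_{k+1},\ \ \Big(\sum_{j\ge1}\xi_{4^j-1}^2\Big)^{1/2}e_0\Big\}.$$
All three branches are nonexpansive. For $u=x_1=0$ and $\alpha_n=1/(n+1)$, induction gives
$$X_n=\{0\}\cup\{(1-k/n)e_k:1\le k<n\}\cup\{(1-4^j/n)e_0:4\le4^j<n\}.$$
Thus $d(e_0/2,X_n)=0$ for $n=2\cdot4^j$, whereas $d(e_0/2,X_n)\ge1/4$ for $n=4^j$. The sets do not converge even in the sense of Kuratowski.

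**Example 5.3** (Smoothness). The need for smoothness is a single-valued phenomenon, which we include for completeness. Let a unit vector $w$ of a Banach space have two distinct norming functionals $\varphi_0,\varphi_1$. Choose $u$ with $\varphi_0(u)=0$ and $\varphi_1(u)=1$. Put $g(t)=t(2+\sin\log t)/4$ for $t>0$ and $g(t)=0$ otherwise, and let
$$\psi(x)=\varphi_0(x)+g\big(\varphi_1(x)-\varphi_0(x)\big),\qquad Sx=\{\psi(x)w\}.$$
The function $g$ is nondecreasing and $1$-Lipschitz. So $\psi(x)-\psi(y)$ is a convex combination of $\varphi_0(x-y)$ and $\varphi_1(x-y)$, and $S$ is nonexpansive. It fixes $0$ and has one-dimensional range. Nevertheless,
$$\Gamma_t=\{tu+(1-t)t^{-1}g(t)w\}$$
has no limit as $t\to0$. In finite dimensions smoothness and uniform smoothness coincide, so there Theorem 3.1 holds for exactly the smooth norms.

## 6. Concluding Remarks

For asymptotically compact nonexpansive mappings with bounded orbits in uniformly smooth spaces, the theorems of Browder, Reich and Halpern remain true without the endpoint condition, as statements about sets. The smallest barrier replaces the projection of the anchor onto the fixed point set. For the split algorithm under the assumptions of Sect. 4, with $\Theta\ne\emptyset$, the endpoint property matters only at a solution nearest to the anchor. There it is equivalent to the collapse of the sets $X_n$ to one point. Our results give no rate of convergence, and they do not treat variable resolvent parameters or demicontractive mappings without a nonexpansive relaxation.

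## References

[1] Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)

[2] Browder, F.E.: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24**, 82–90 (1967)

[3] Byrne, C., Censor, Y., Gibali, A., Reich, S.: The split common null point problem. J. Nonlinear Convex Anal. **13**, 759–775 (2012)

[4] Clarke, F.H., Ledyaev, Yu.S., Stern, R.J., Wolenski, P.R.: Nonsmooth Analysis and Control Theory. Springer, New York (1998)

[5] Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)

[6] Hutchinson, J.E.: Fractals and self-similarity. Indiana Univ. Math. J. **30**, 713–747 (1981)

[7] Jailoka, P., Suantai, S.: Split null point problems and fixed point problems for demicontractive multivalued mappings. Mediterr. J. Math. **15**, 204 (2018)

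[8] Jung, J.S.: Strong convergence theorems for multivalued nonexpansive nonself-mappings in Banach spaces. Nonlinear Anal. **66**, 2345–2354 (2007)

[9] Kirszbraun, M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math. **22**, 77–108 (1934)

[10] Lami Dozo, E.: Multivalued nonexpansive mappings and Opial's condition. Proc. Am. Math. Soc. **38**, 286–292 (1973)

[11] Leśniak, K., Snigireva, N., Strobin, F., Vince, A.: Transition phenomena for the attractor of an iterated function system. Nonlinearity **35** (2022), arXiv:2205.01185

[12] Lorentz, G.G.: A contribution to the theory of divergent sequences. Acta Math. **80**, 167–190 (1948)

[13] Pietramala, P.: Convergence of approximating fixed points sets for multivalued nonexpansive mappings. Comment. Math. Univ. Carolin. **32**, 697–701 (1991)

[14] Reich, S.: Strong convergence theorems for resolvents of accretive operators in Banach spaces. J. Math. Anal. Appl. **75**, 287–292 (1980)

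[15] Shioji, N., Takahashi, W.: Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. Proc. Am. Math. Soc. **125**, 3641–3645 (1997)

[16] Suzuki, T.: Reich's problem concerning Halpern's convergence. Arch. Math. **92**, 602–613 (2009)

[17] Vince, A.: Thresholds for one-parameter families of affine iterated function systems. Nonlinearity **33**, 6541–6563 (2020)

[18] Wittmann, R.: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486–491 (1992)

[19] Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
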